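# Training-Conditional Coverage for Empirical Risk Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full conformal prediction and the jackknife+ guarantee coverage on average over training sets, but a user has only one training set. Coverage given that training set is known to fail for specially designed algorithms, and existing positive results assume algorithmic stability. We show that stability is unnecessary when the model minimizes a penalized empirical loss and that loss is the conformal score. For every distribution and every penalty, convex or not, full conformal prediction then has training-conditional miscoverage at most $\alpha+O(\sqrt{d/n})$, where $d$ is the VC dimension of the level sets of the loss. This rate is optimal. The jackknife+ also attains the nominal level $\alpha$, although its general guarantee is only $2\alpha$ on average. For least squares and kernel ridge regression we remove the dependence on dimension: after a few observations are discarded at random, it suffices that leverages are rarely within $O(1/n)$ of one. No such result holds for the lasso, whose coverage can collapse completely.

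## 1 INTRODUCTION

Full conformal prediction (Vovk et al., 2005) and the jackknife+ (Barber et al., 2021) turn any symmetric learning algorithm into prediction sets without holding out data. Their guarantees average over the test point and the training set. Once a model is deployed, however, the training set is fixed, and what matters is the fraction of future points that its prediction sets miss.

Split conformal prediction controls this fraction with high probability (Vovk, 2012). Bian and Barber (2023) showed that the other two methods do not: they built algorithms for which about an $\alpha$ fraction of training sets have almost no coverage. Those algorithms use modular arithmetic and resemble no standard estimator. Later work obtained guarantees under stability, typically for enlarged sets or for responses with a bounded density. This leaves open whether the unmodified methods have distribution-free training-conditional coverage with ordinary estimators. To our knowledge, the answer is unknown even for least squares with a fixed number of features.

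We answer this question for empirical risk minimization in three steps. (1) Both methods are valid whenever the loss class has VC dimension small compared with $n$ (Theorems 1 and 2). (2) Full conformal ridge regression, with a slightly randomized sample size, is valid in any dimension unless it nearly interpolates (Theorem 3). (3) Lower bounds show that the rate for full conformal prediction is optimal, and that the ridge result extends neither to the lasso nor to interpolation (Theorems 4–6).

### 1.1 Problem statement

Let $S=(Z_1,\dots,Z_n)$ be an i.i.d. sample from $P$, with $n\ge3$ and empirical measure $P_n$. Given a real-valued loss $\ell(z,\theta)$ and a penalty $\mathcal R$ on an arbitrary set $\Theta$, put
$$F(\theta)=\sum_{i=1}^n\ell(Z_i,\theta)+\mathcal R(\theta).$$
Let $\theta_z$ be any minimizer of $F+\ell(z,\cdot)$, and let $\theta_{-i}$ be any minimizer of $F-\ell(Z_i,\cdot)$. We assume that these exist, along with the usual measurability conditions.

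Fix $\alpha\in(0,1)$. Full conformal prediction *rejects* a candidate $z$ when
$$1+\#\{i:\ell(Z_i,\theta_z)\ge\ell(z,\theta_z)\}\le\alpha(n+1).\tag{1}$$
The jackknife+ rejects $z$ when
$$\#\{i:\ell(z,\theta_{-i})>\ell(Z_i,\theta_{-i})\}\ge(1-\alpha)(n+1).\tag{2}$$
The prediction set at $x$ consists of the labels $y$ for which $z=(x,y)$ is not rejected. If $\ell$ is a strictly increasing function of the absolute residual, the usual jackknife+ interval contains the set defined by (2) (Barber et al., 2021), so our bounds apply to it.

Write $\alpha_{\rm FC}(S)$ and $\alpha_{\rm J}(S)$ for the $P$-probabilities of the two rejection regions. We want both to be at most $\alpha+o(1)$ with high probability, uniformly over $P$.

Let $\mathcal A$ consist of all sets $\{\ell(\cdot,\theta)\ge t\}$ and $\{\ell(\cdot,\theta)>t\}$, and let $d\ge1$ bound its VC dimension. Three examples indicate the scope.

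1. For linear regression on $p$ features with squared, absolute or Huber loss and any penalty, $d=O(p)$. The same holds for binary logistic regression.
2. For best-subset regression with $s$ of $p$ features, $d=O(s\log(ep/s))$.
3. For choosing the best of $p$ pretrained models, $d=O(\log p)$.

Throughout, $C$ denotes a universal constant that may change from line to line.

### Related work

The closest work is the impossibility theorem of Bian and Barber (2023) and the positive result of Liang and Barber (2025), who derive training-conditional coverage from stability. Stability also underlies Steinberger and Leeb (2023), Amann et al. (2023), Pournaderi and Xiang (2024), and the full conformal analysis of Liang et al. (2026). Caponnetto and Rakhlin (2006) prove asymptotic stability of empirical risk minimization over Donsker classes. Our bounds need no enlargement of the sets and no moment or density condition.

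Other guarantees concern different procedures or specific models. Duchi (2025) applies uniform convergence to a single fitted quantile regression. Cheng et al. (2026) obtain conditional coverage $1-2\alpha$ without stability for a sequential method. Gibbs et al. (2025) analyze corrected quantile regression in proportional asymptotics. Conformalized ridge regression is due to Nouretdinov et al. (2001), and Burnaev and Vovk (2014) study it under a Gaussian linear model.

Theorems 1 and 2 are in the spirit of the sanity-check bounds of Kearns and Ron (1999) for leave-one-out error. The comparison of optimal values in their proofs is a form of cyclical monotonicity (Rockafellar, 1966).

## 2 THEORY

### 2.1 Background

We use the VC inequality (see Devroye and Lugosi, 2001). For a class $\mathcal A$ of VC dimension at most $d$, with probability at least $1-\delta$,
$$\sup_{A\in\mathcal A}\,\{P(A)-P_n(A)\}\le C\sqrt{\frac dn}+\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{3}$$

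This handles any method whose rejection region is a single member of $\mathcal A$. In (1), however, each candidate is judged by its own set
$$A_z=\{z':\ell(z',\theta_z)\ge\ell(z,\theta_z)\},$$
and many small sets can cover the whole space.

The clock construction of Bian and Barber (2023) exploits exactly this. Place the data on the circle $\mathbb R/\mathbb Z$ and score each point by the sum of the others. All level sets are arcs, so (3) holds. Yet the test point's score does not depend on the test point, and some training sets reject everything. We will see that minimizing the score rules this out.

### 2.2 Main results

We first show that the entire rejection region of full conformal prediction lies in one of the sets $A_z$, or in a limit of them.

**Theorem 1.** *For every training set and every distribution $P$,*
$$\alpha_{\rm FC}(S)\le\sup\{P(A):A\in\mathcal A,\ P_n(A)\le\alpha\}.\tag{4}$$
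*Consequently, with probability at least $1-\delta$,*
$$\alpha_{\rm FC}(S)\le\alpha+C\sqrt{\frac dn}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*Proof.* Let $\Phi(z)=\min_\theta\{F(\theta)+\ell(z,\theta)\}$. If $\Phi(z')\ge\Phi(z)$, then
$$F(\theta_z)+\ell(z',\theta_z)\ge\Phi(z')\ge\Phi(z)=F(\theta_z)+\ell(z,\theta_z),$$
and so $z'\in A_z$.

We may assume that the rejection region is nonempty. Choose rejected points $z_1,z_2,\dots$ along which $\Phi$ tends to its infimum over that region, taking a constant sequence if the infimum is attained. Every rejected point then belongs to $A_{z_k}$ for all large $k$. Fatou's lemma gives $\alpha_{\rm FC}(S)\le\liminf_kP(A_{z_k})$.

Since $z_k$ is rejected, (1) gives $nP_n(A_{z_k})\le\alpha(n+1)-1\le\alpha n$. This proves (4), and the second claim follows from (3). ∎

Inequality (4) is deterministic, so it also applies to dependent data whenever a uniform law of large numbers holds. If $\theta_z$ minimizes only up to an additive error $\eta$, the same proof works after replacing $\ell(z,\theta_z)$ by $\ell(z,\theta_z)-\eta$ in (1).

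There is also a two-sided consequence. For a symmetric algorithm without tied scores, $\mathbb E\,\alpha_{\rm FC}(S)\ge\alpha-1/(n+1)$. Theorem 1 then gives $\mathbb E|\alpha_{\rm FC}(S)-\alpha|\le C\sqrt{d/n}$.

For general algorithms, even the average miscoverage of the jackknife+ can approach $2\alpha$ (Barber et al., 2021). Comparing optimal values removes this factor.

**Theorem 2.** *With probability at least $1-\delta$,*
$$\alpha_{\rm J}(S)\le\alpha+C\Big(\frac{d\log^2n}{n}\Big)^{1/3}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*Proof.* Let $\Psi_i=\min_\theta\{F(\theta)-\ell(Z_i,\theta)\}$, and relabel the data so that $\Psi_1\le\dots\le\Psi_n$. Let
$$E_i=\{z:\ell(z,\theta_{-i})>\ell(Z_i,\theta_{-i})\}\in\mathcal A.$$
If $Z_j\in E_i$, then $\Psi_j\le F(\theta_{-i})-\ell(Z_j,\theta_{-i})<\Psi_i$. Thus $E_i$ contains only training points with index below $i$.

Put $\gamma=(d\log^2n/n)^{1/3}$. We may assume that $\alpha+\gamma<1$. Let $K=\lceil(\alpha+\gamma)n\rceil$. By (2), a rejected point lies outside at most $\alpha n$ of the sets $E_i$. It therefore lies in at least $\gamma n$ of $E_1,\dots,E_K$.

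We now subsample these sets, as in Schapire et al. (1998). Draw $m=\lceil\gamma^{-1}\log n\rceil$ of them uniformly with replacement. A given rejected point escapes their union with probability at most $(1-\gamma)^m\le1/n$. Hence some such union $W$ satisfies
$$\alpha_{\rm J}(S)\le P(W)+\frac1n,\qquad P_n(W)\le\frac{K-1}n\le\alpha+\gamma.$$

Unions of $m$ members of $\mathcal A$ have VC dimension at most $2dm\log_2(3m)$ (Blumer et al., 1989, Lemma 3.2.3). This is at most $C\gamma^2n$. Applying (3) to the class of such unions completes the proof. ∎

### 2.3 Ridge regression in any dimension

When $d$ is comparable to $n$, training losses can be much smaller than test losses, and Theorem 1 no longer gives the nominal level. We now treat this regime for
$$\ell((x,y),\theta)=(y-\langle\theta,x\rangle)^2,\qquad\mathcal R(\theta)=\lambda\|\theta\|^2,\quad\lambda\ge0,$$
with $x$ in any Hilbert space.

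Let $h$ be the leverage of one point in an i.i.d. sample of size $n+2$, that is, its diagonal entry in the hat matrix. Define
$$\beta=\mathbb E\min\Big\{1,\frac{h}{n(1-h)}\Big\},$$
where the minimum is $1$ if $h=1$. This quantity does not involve the responses.

**Theorem 3.** *Fix an integer $1\le L\le n/2$. Obtain $S'$ from $S$ by discarding each of its last $L$ points independently with probability $1/2$, and run full conformal prediction on $S'$. For every $P$ and every $\lambda\ge0$,*
$$\mathbb E\big[(\alpha_{\rm FC}(S')-\alpha)_+^2\big]\le C\big(L^{-1/4}+L^3\sqrt\beta\big).$$

The discarding happens once, and coverage is conditional on its outcome. If $\beta\to0$, the bound vanishes for any sufficiently slow $L\to\infty$.

The main difficulty is that residuals may be nearly tied, so that a tiny change in the fit reorders them. We first bound how often this happens, and then convert that bound into a variance bound.

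**Deleting a point.** For a data set $T$, let $M$ be the identity minus the hat matrix. Then $M$ is symmetric with eigenvalues in $[0,1]$, the residual vector is $r=My$, and the optimal value is $y^\top My$.

Deleting point $b$ amounts to minimizing this value over $y_b$, so it replaces $M$ by a Schur complement. Write $B_{ab}=M_{ab}/M_{bb}$. When the denominators are nonzero, deleting $b$ has the following effect:
$$r_a\mapsto r_a-B_{ab}r_b,\qquad M_{aa}\mapsto M_{aa}(1-B_{ab}B_{ba}),\qquad B_{ca}\mapsto\frac{B_{ca}-B_{cb}B_{ba}}{1-B_{ab}B_{ba}}.\tag{5}$$

Call $J\subseteq T$ *$\varepsilon$-decoupled in $T$* if $M_{bb}>0$ and $|B_{ab}|\le\varepsilon$ for all distinct $a,b\in J$. For $\varepsilon<1$, (5) shows that deleting a point of $J$ leaves the rest $\varepsilon/(1-\varepsilon)$-decoupled. In other words, each deletion lowers $1/\varepsilon$ by at most one.

Our first lemma extends the classical influence bound for halfspaces (see O'Donnell, 2014) to nearly linear functions. Separating large from small coordinates is a standard device in that literature (Servedio, 2007). For a function $f$ on subsets of $I$, put $\partial_af(D)=f(D\cup\{a\})-f(D\setminus\{a\})$. Let $\mathrm{Inf}_a(f)$ be the probability, for a uniformly random $D\subseteq I$, that toggling $a$ changes $\mathbf 1\{f(D)\ge0\}$.

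**Lemma 1.** *Let $|I|\le L$. Suppose that for all $D\subseteq I$ and all distinct $a,b\in I\setminus D$,*
$$|\partial_af(D\cup\{b\})-\partial_af(D)|\le\frac{|\partial_af(D)|+|\partial_bf(D)|}{100L^2}.$$
*Then $\sum_{a\in I}\mathrm{Inf}_a(f)\le2\sqrt L$.*

*Proof.* We use induction on $|I|$, the empty case being trivial. Let $A=\max_a|\partial_af(\emptyset)|$, attained at $a^*$. Adding elements one at a time shows that $|\partial_af(D)|\le(1+\frac1{50L^2})^LA\le2A$. Using the hypothesis again,
$$|\partial_af(D)-\partial_af(\emptyset)|\le\frac A{25L}\quad\text{for all }a\text{ and }D.$$
If $A=0$, then $f$ is constant. Otherwise, call $a$ *large* if $|\partial_af(\emptyset)|>A/(25L)$, and *small* if not.

The function $f$ is monotone in each large coordinate. The influence of such a coordinate therefore equals the absolute value of the corresponding degree-one Fourier coefficient of $2\cdot\mathbf 1\{f\ge0\}-1$. By Parseval and Cauchy–Schwarz, these influences sum to at most $\sqrt L$.

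Fixing the large coordinates gives a subcube on which $f$ varies by at most $2A/25$. If $\mathbf 1\{f\ge0\}$ is not constant there, then $|f|\le2A/25$ throughout the subcube. Toggling $a^*$ changes $f$ by at least $24A/25$, so this happens on at most half of the subcubes.

Each restriction satisfies the hypothesis with fewer coordinates. By induction, the small coordinates contribute at most $\frac12\cdot2\sqrt L$. ∎

For distinct points $a,j,l$ of a data set $V$, say that $a$ *upsets* $(j,l)$ in $V$ if
$$|r_j(V)|\le|r_a(V)|\le4|r_j(V)|$$
and deleting $a$ changes $\operatorname{sign}(|r_j|-|r_l|)\in\{-1,0,1\}$.

**Lemma 2.** *Let $I\subseteq T$ with $|I|\le L$, let $j,l\in T\setminus I$ be distinct, and put $\varepsilon=1/(800L^2)$. Suppose that $(I\setminus D)\cup\{j,l\}$ is $\varepsilon$-decoupled in $T\setminus D$ for every $D\subseteq I$. Then, for a uniformly random $D\subseteq I$,*
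$$\sum_{a\in I}\mathbb P\big(a\notin D\text{ and }a\text{ upsets }(j,l)\text{ in }T\setminus D\big)\le4\sqrt L.$$

*Proof.* We again use induction on $|I|$. Let $\rho=\max_{a\in I}|r_a(T)|$. If $\rho=0$, deletions change no residual, so assume $\rho>0$. By (5), residuals in $I$ never exceed $(1+\varepsilon)^L\rho\le2\rho$ in absolute value. Hence
$$|r_a(T\setminus D)-r_a(T)|\le2L\varepsilon\rho\le\rho/100\quad\text{for }a\in(I\setminus D)\cup\{j\}.\tag{6}$$

If $|r_j(T)|<\rho/5$, then by (6) the point attaining $\rho$ is always too large to upset $(j,l)$. If $|r_j(T)|\ge\rho/5$ and some $a\in I$ has $|r_a(T)|<\rho/6$, then that point is always too small. In either case one point contributes nothing to the sum. We condition on whether it is deleted and apply the induction hypothesis.

In the remaining case, $|r_a(T)|\ge\rho/6$ for every $a\in I$. By (6), the absolute residuals of points in $I\setminus D$ are then within a factor of $7$ of each other, for every $D$.

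Fix two signs and let $f(D)=\pm r_j(T\setminus D)\pm r_l(T\setminus D)$. Evaluate $r$ and $B$ at $T\setminus D$, and put $v_a=\pm B_{ja}\pm B_{la}$ with the same signs. For distinct $a,b\in I\setminus D$, (5) gives
$$\partial_af(D)=-v_ar_a,\qquad\partial_af(D\cup\{b\})=-\frac{(v_a-B_{ba}v_b)(r_a-B_{ab}r_b)}{1-B_{ab}B_{ba}}.$$
These differ by at most
$$\frac{7\varepsilon+\varepsilon^2}{1-\varepsilon^2}\big(|v_ar_a|+|v_br_b|\big)\le8\varepsilon\big(|\partial_af(D)|+|\partial_bf(D)|\big),$$
so Lemma 1 applies to $f$.

The four indicators $\mathbf 1\{\pm r_j\pm r_l\ge0\}$ determine $\operatorname{sign}(|r_j|-|r_l|)$. Requiring $a\notin D$ halves each influence. The sum is therefore at most $4\cdot\frac12\cdot2\sqrt L$. ∎

Next, give every point an independent uniform label. Order any data set by decreasing absolute residual under its own fit, breaking ties by label.

Fix a data set $V$ and an integer $k\ge0$. Let $R(i)$ be the first $k$ points of $V\setminus\{i\}$. Call a triple $(i,j,l)$ of distinct points *bad* if it is not $\frac14$-decoupled in $V$, or if $i$ upsets $(j,l)$ in $V$.

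**Lemma 3.** *If $V$ has $N_{\rm bad}$ bad triples, then for every $s>0$,*
$$\#\{(i,j):j\in R(i),\ i\in R(j)\}\le(k+s+1)^2+2N_{\rm bad}/s.$$

*Proof.* Number the points of $V$ in their order. Call $(i,j)$ bad if more than $s$ triples $(i,j,l)$ are bad. There are at most $N_{\rm bad}/s$ bad pairs. Let
$$J_i=\{j>i:j\in R(i),\ (i,j)\text{ is not bad}\}.$$
We claim that $|J_i|\le(k+s+1-i)_+$. Suppose that $J_i$ is nonempty, and let $j$ be its largest element.

First suppose $|r_i|\le4|r_j|$. Whenever $(i,j,l)$ is not bad, deleting $i$ preserves the order of $j$ and $l$. So at least $j-2-s$ points precede $j$ in $V\setminus\{i\}$. Since $j\in R(i)$, we get $j\le k+s+1$. The claim follows from $|J_i|\le j-i$.

Now suppose $|r_i|>4|r_j|$. If $l<i$ and $(i,j,l)$ is not bad, then (5) gives
$$|r_l(V\setminus\{i\})|\ge\tfrac34|r_i|>\tfrac12|r_i|>|r_j(V\setminus\{i\})|.$$
Thus $l$ precedes $j$ and belongs to $R(i)$. At least $i-1-s$ points $l<i$ therefore lie in $R(i)$, and $|J_i|\le k-(i-1-s)$. This proves the claim.

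Summing over $i$, at most $\frac12(k+s+1)^2+N_{\rm bad}/s$ pairs $i<j$ have $j\in R(i)$. Doubling gives the lemma. ∎

*Proof of Theorem 3.* Condition on $m=|S'|\ge n/2$. Put $k=\lfloor\alpha(m+1)\rfloor$ and $\mu=k/(m+1)\le\alpha$. Let $\bar\alpha$ be the probability, given $S'$ and its labels, that a test point is among the first $k$ points of the augmented sample. Then $\alpha_{\rm FC}(S')\le\bar\alpha$, and $\mathbb E[\bar\alpha\mid m]=\mu$ by exchangeability.

Let $V$ consist of $S'$ and two independent test points $i$ and $j$. Then
$$\mathbb E[\bar\alpha^2\mid m]=\mathbb P\big(j\in R(i),\ i\in R(j)\mid m\big).$$
Let $\pi_m$ be the probability that a fixed triple of $V$ is bad. For $0<t\le1$, exchangeability and Lemma 3 with $s=t(m+1)$ give
$$\mathbb E[\bar\alpha^2\mid m]\le\Big(\mu+t+\frac1{m+1}\Big)^2+\frac{2\pi_m}t.$$
Subtract $\mu^2$, average over $m$, and optimize over $t$. With $\pi=\mathbb E\pi_m$, we obtain
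$$\mathbb E\big[(\alpha_{\rm FC}(S')-\alpha)_+^2\big]\le\mathbb E(\bar\alpha-\mu)^2\le6\sqrt\pi+8/n.\tag{7}$$

It remains to bound $\pi$. Take an i.i.d. sample $T$ of size $n+2$, a fixed set $I$ of $L+1$ of its points, and two further points $j,l$. Let $D\subseteq I$ be uniformly random and independent of $T$. Given $a\notin D$, the size of $T\setminus D$ has the law of $m+2$. So for each $a\in I$,
$$\pi=\mathbb P\big((a,j,l)\text{ is bad in }T\setminus D\mid a\notin D\big).$$

Put $\varepsilon=1/(800(L+1)^2)$, and let $\mathcal G$ be the event that $I\cup\{j,l\}$ is $\varepsilon/2$-decoupled in $T$. Each deletion lowers the reciprocal of the decoupling constant by at most one. Hence on $\mathcal G$ the hypothesis of Lemma 2 holds, with $L+1$ in place of $L$. Averaging over $a$ gives
$$\pi\le\mathbb P(\mathcal G^c)+8/\sqrt{L+1}.$$

Since $M^2\preceq M$, a point $b$ of leverage $h_b<1$ satisfies $\sum_{a\ne b}B_{ab}^2\le h_b/(1-h_b)$. By exchangeability and Markov's inequality, for $0<u\le1$,
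$$\mathbb P(M_{bb}=0\text{ or }|B_{ab}|>u)\le\beta/u^2.\tag{8}$$
A union bound gives $\mathbb P(\mathcal G^c)\le4(L+3)^2\beta/\varepsilon^2\le CL^6\beta$. Substituting into (7) completes the proof. ∎

Discarding points serves only to handle near-ties. Without it, (7) still holds for $S$ itself. By (5) and (8), we then have, for every $0<u\le1/4$,
$$\pi\le6\beta/u^2+\mathbb P\big(\big||r_1|-|r_2|\big|\le8u|r_1|\big),$$
where $r_1,r_2$ are two residuals in a sample of size $n+2$.

## 3 RESULTS

We now examine three common tasks. Each shows that part of the theory above cannot be improved.

### 3.1 Model selection

Suppose we choose among $p$ fixed regression functions by squared error. Theorem 1 bounds the excess miscoverage by $O(\sqrt{\log p/n})$. Although full conformal prediction is valid on average, it can lose this much on most training sets.

**Theorem 4.** *For each $\alpha$ there are $c,p_0>0$ with the following property. Suppose that $p_0\le p\le e^{cn}$ and that the $p$ prediction errors are independent standard normal variables. Then, with probability at least $0.9$,*
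$$\alpha_{\rm FC}(S)\ge\alpha+c\sqrt{\log p/n}.$$

*Proof.* Put $\varepsilon=\sqrt{\log p/n}$. We take $p_0$ large and $c$ small, so that in particular $\varepsilon\le1/8$. The total training losses of the models are independent $\chi_n^2$ variables, with density $f$ and survival function $\bar F$. Let $G$ be their minimum.

*The winner overfits.* The bound $\mathbb P(\chi^2_n\le n(1-a))\le e^{-na^2/4}$ gives $\mathbb P(G<n(1-3\varepsilon))\le p^{-5/4}$. Stirling's formula gives $f(n(1-a))\ge e^{-na^2/3}/(C\sqrt n)$ for $0\le a\le1/4$. Integrating over $a\in[\varepsilon,\varepsilon+n^{-1/2}]$ shows that $\mathbb P(\chi_n^2\le n(1-\varepsilon))\ge p^{-1/2}$ for large $p$. So with probability at least $0.99$,
$$n(1-3\varepsilon)\le G\le n(1-\varepsilon).\tag{9}$$

*The winner has a clear lead.* Put $g=1/(100\varepsilon)\le n\varepsilon$. The probability that every other total exceeds $G+g$ is
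$$p\int f(x-g)\bar F(x)^{p-1}\,dx=\mathbb E\,\frac{f(G-g)}{f(G)}.$$
On (9), this ratio equals $(1-g/G)^{n/2-1}e^{g/2}$, which is at least
$$\exp\Big(-\frac{g(n-G+g)}{2(G-g)}\Big)\ge e^{-4g\varepsilon}=e^{-0.04}.$$
The lead therefore exceeds $g$ with probability at least $0.95$.

*The threshold is too small.* Let $Q$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest training loss of the winner, and let $t$ be the $(1-\alpha)$-quantile of $\chi^2_1$. A standard Gaussian vector has independent norm and direction. So $nQ/G$ has the same law as it would for a fixed model, and equals $t+O_P(n^{-1/2})$. Since $\varepsilon\sqrt n\ge\sqrt{\log p_0}$, it is at most $t(1+\varepsilon/2)$ with probability at least $0.99$. Together with (9), this gives $Q\le t(1-\varepsilon/2)$.

On these three events, consider a test point whose loss under the winner lies in $(Q,g)$. It does not change the winner, and it is rejected. Thus
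$$\alpha_{\rm FC}(S)\ge\mathbb P\big(\chi_1^2>t(1-\varepsilon/2)\big)-2e^{-g/2}\ge\alpha+c\varepsilon$$
once $c$ is small enough. ∎

Since $d=O(\log p)$ here, the rate $\sqrt{d/n}$ is optimal for every $d$ between a large constant and a small multiple of $n$.

### 3.2 The lasso

One might hope that Theorem 3 holds for all convex penalties. It does not: with enough features, the lasso reproduces the clock construction of Bian and Barber (2023) while selecting only one variable.

**Theorem 5.** *For every $n\ge3$ there is a distribution for which squared loss with $\mathcal R(\theta)=(2n+1)\|\theta\|_1$ gives*
$$\mathbb P\big(\alpha_{\rm FC}(S)\ge1-n^{-2}\big)\ge\alpha-4\sqrt{\log n/n}.$$

*Proof.* Let $Y=1$, and let $U$ be uniform on the multiples of $n^{-3}$ in $[0,1)$. For each set $A$ of $n+1$ grid points, introduce a feature
$$X_A=\mathbf 1\{U\in A\}\Big(1+\frac{w_A(U)}{2n}\Big),\qquad w_A(u)=\Big(\sum_{u'\in A\setminus\{u\}}u'\Big)\bmod1.$$

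Suppose that $U_1,\dots,U_{n+1}$ are distinct and form the set $A$. Set
$$\theta_A=\frac{\sum_iX_{i,A}-(n+\frac12)}{\sum_iX_{i,A}^2}>0,$$
and set all other coefficients to zero. The residuals $1-\theta_AX_{i,A}$ lie in $(0,1)$, and their inner product with feature $A$ is $n+\frac12$. Every other feature has at most $n$ nonzero entries, so its inner product with the residuals lies in $[0,n+\frac12)$. These are the lasso optimality conditions. Since lasso fitted values are unique, the loss of point $i$ is strictly decreasing in $w_A(U_i)$.

Let $W=(U_1+\dots+U_n)\bmod1$. Training point $i$ has loss at least that of the test point exactly when $(W+U_{n+1}-U_i)\bmod1\le W$. This says that $U_i$ lies in a certain closed arc of length $W$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-2n^{-2}$ all such arcs have empirical mass at most $W+n^{-3}+2\sqrt{\log n/n}$. Suppose in addition that the training points are distinct and that $W\le\alpha-3\sqrt{\log n/n}$. Then (1) rejects every grid point outside the training set.

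Finally, $W$ is uniform on the grid, and the training points are distinct with probability at least $1-1/(2n)$. A union bound finishes the proof. ∎

Like the example of Bian and Barber (2023), this one is tuned to the sample size $n$.

### 3.3 Least squares and kernel ridge regression

For $\lambda>0$ we have $h/(1-h)\le\|X\|^2/\lambda$, and hence
$$\beta\le\frac{\mathbb E\|X\|^2}{n\lambda}.$$
Recall that our loss is summed, not averaged. For a bounded kernel, Theorem 3 therefore covers every $\lambda\gg1/n$ and every distribution of the data.

For ordinary least squares with $p<n$ centered, nondegenerate Gaussian features, $h\sim\mathrm{Beta}(p/2,(n+2-p)/2)$. This gives $\beta\le1/(n-p)$. Theorem 3 then applies as soon as $n-p\to\infty$, whatever the response. At $p=n$, validity fails.

**Theorem 6.** *Let $X\sim N(0,I_n)$ and $Y\sim N(0,1)$ be independent, and use ordinary least squares. Define $q$ by $\mathbb P(|\xi|>q)=\alpha$, where $\xi\sim N(0,1)$. As $n\to\infty$,*
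$$\mathbb E\,\alpha_{\rm FC}(S)\to\alpha,\qquad\operatorname{Var}\alpha_{\rm FC}(S)\to\mathbb P(|\xi|>\sqrt2\,q)-\alpha^2>0.$$

*Proof.* There are almost surely no ties, so the first claim follows from exchangeability.

Take $n+2$ observations, and regard the first two as test points. The orthogonal complement of the feature columns is a uniformly random plane in $\mathbb R^{n+2}$. We may write it as $\{(\langle g_a,w\rangle)_a:w\in\mathbb R^2\}$, with $g_a$ i.i.d. $N(0,I_2)$.

When point $i$ is omitted, the residual vector is a nonzero multiple of $(\langle g_a,w_i\rangle)_{a\ne i}$, where $w_i$ is a unit vector orthogonal to $g_i$. On this scale, both rejection thresholds converge in probability to $q$. The two test scores are $\|g_1\||\sin\varphi|$ and $\|g_2\||\sin\varphi|$, where $\varphi$ is the angle between $g_1$ and $g_2$.

The two norms and the angle are independent, and $\mathbb P(\|g_1\|>u)=e^{-u^2/2}$. Therefore
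$$\mathbb E\,\alpha_{\rm FC}(S)^2\to\mathbb E\,e^{-q^2/\sin^2\varphi}=\mathbb P(|\xi|>\sqrt2\,q).$$
Since $\alpha=\mathbb E\,e^{-q^2/(2\sin^2\varphi)}$, Jensen's inequality shows that the limit strictly exceeds $\alpha^2$. ∎

For $\alpha=0.1$, the limiting standard deviation is about $0.1$.

Discarding points does not repair interpolation. To see this, take ridge regression with features $X_t=\kappa^t\xi_t$ for $t\le n+1$, where the $\xi_t$ and $Y$ are independent standard normals. Let $\lambda\downarrow0$ and then $\kappa\downarrow0$. Apply the Cauchy–Binet formula to the adjugate of the Gram matrix. On any $m+1\le n+1$ points, the direction of the residual vector converges to that of least squares on the first $m$ features. The failure in Theorem 6 thus occurs at all sample sizes $m\in[n/2,n]$ at once, so Theorem 3 needs a leverage condition.

## 4 CONCLUSION AND FUTURE WORK

When a model is trained by minimizing its conformal score, uniform convergence is enough for full conformal prediction and the jackknife+ to be valid given the training data. For full conformal prediction, the worst-case excess miscoverage is of order exactly $\sqrt{d/n}$. For ridge regression, a mild leverage condition can replace the bound on dimension.

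Three questions remain. We do not know whether the exponent $1/3$ in Theorem 2 can be raised to $1/2$. The rate in Theorem 3 is slow, and for distributions with nearly tied residuals we have proved it only with a randomized sample size. Finally, Theorems 1 and 2 use global optimality, so they do not cover training procedures that stop at local minima.
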